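# Distributed Kalman-filtering: Limits of the dual ascent viewpoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ryu and Back write the correction step of distributed Kalman-filtering (DKF) as a consensus optimization problem and solve it by dual ascent. We ask how much a better dual method can gain when the prior is shared equally by the $N$ nodes and the covariances are exact.

Let one sensor observe an unstable scalar plant and hear from $M$ nodes per time step. For every solver whose multipliers are never worse than zero in dual value, linear or not, the error grows at the open-loop rate for $\Omega(\sqrt{N/M})$ steps. On a balanced binary tree with a fixed number of rounds, the peak error is thus $\exp(\Omega(\sqrt N))$, whereas relaying estimates gives an error polynomial in $N$. A solver modeled on Grover's search attains the order of the exponent on a family of dense graphs. Symmetric time-invariant dual solvers can be stable for all plants exactly when the number of rounds reaches the diameter.

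We also find the accuracy that a dual solver needs. If a correction reduces the covariance by at most a factor $\kappa$, a relative duality gap of at most $\epsilon^2$ with $\epsilon<1/(1+\sqrt\kappa)$ gives stability for every observable plant with positive definite noise covariances. This constant cannot be increased.

## I. Introduction

A Kalman-filter alternates between a prediction and a least squares correction. When the measurements are scattered over a network, centralized Kalman-filtering (CKF) gathers them at one place, while in DKF each node relies on exchanges with its neighbors. Ryu and Back [1] observed that the correction is a consensus optimization problem, so that a distributed optimization method yields a filter. Their algorithm DA-DKF uses dual ascent, and they prove that its inner iteration converges to the CKF estimate. Only finitely many iterations fit between two samples, however, and [1] leaves the effect of the resulting residuals as future work.

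Related results are mostly sufficient conditions. The stability of a dual ascent filter is studied in [2], and other optimization-based filters appear in [3], [4]. (Our statements about DA-DKF concern the version in [1], and we make no detailed comparison with [2].) In [5], a small-gain argument proves the stability of an observer with finitely many ADMM iterations. Accuracy tolerances and exponentially small performance gaps for other fusion schemes are given in [6], [7], with constants that depend on the system. Consensus on information is stable with one exchange per sample [8], while [9] relates the instability that certain consensus-type estimators can track to the network. The lower bounds of [10] concern one static optimization problem, whereas a filter can spread its work over many samples.

To our knowledge, no lower bound was known for the whole family of dual ascent filters, nor was the critical size of the residuals. For the formulation of [1] with exact covariances, we prove the following.

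1. On an unstable scalar plant, every solver that does not decrease the dual value has peak error $\exp(\Omega(\sqrt{N/M}))$, where $M$ is the number of nodes within reach of the only sensor in one time step (Theorem 1). For linear solvers the error persists. Propagation delay does not explain this, since it occurs on graphs of diameter two. Example 1 attains the order of the exponent.
2. Symmetric time-invariant dual solvers, which include DA-DKF and its usual accelerations, need as many rounds as the diameter to be stable for all plants. This holds on every graph (Theorem 2).
3. The critical relative accuracy of a dual solver is $1/(1+\sqrt\kappa)$. Below it we find, for linear solvers, the exact worst-case covariance of the network average relative to CKF (Theorem 3 and Example 2). Neither constant depends on the graph, the dimension, or the stability margin of CKF.

The proof of Theorem 1 adapts the idea behind the lower bound for quantum search [11], with the sensor in the role of the marked item. Example 1 uses Grover's iteration [12]. For a single filter with a scaled gain, the constant in item 3 is a gain margin of the classical kind [13]. Our contribution there is that disagreement among nodes and nonlinear residuals do not lower it, together with the covariance bound.

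Section II defines the solvers. Section III proves the bounds, and Section IV constructs the examples that attain them.

**Notation:** We write $|x|$ for the Euclidean norm and $|x|_S^2=x^\top Sx$. The vector of $N$ ones is $\mathbf 1$, and $\mathbf 1_B$ is the indicator vector of a set $B$ of nodes. For $u,u'\in\mathbb R^N$, let $\langle u,u'\rangle=\frac1N\sum_iu_iu_i'$, $\|u\|^2=\langle u,u\rangle$ and $\operatorname{avg}(u)=\langle u,\mathbf 1\rangle$. For matrices, $\|\cdot\|$ is the spectral norm.

**Graph theory:** The graph is undirected and connected, with $N\ge2$ nodes, Laplacian $L$ and diameter $D$. The smallest positive and the largest eigenvalues of $L$ are $\sigma_2$ and $\sigma_N$, and $\bar L=L\otimes I_n$. The set of nodes within $h$ hops of node $i$ is $B_i(h)$.

## II. Distributed Kalman-filtering with an Inexact Dual Correction

Consider
$$x_{k+1}=Fx_k+w_k,\qquad y_{i,k}=H_ix_k+v_{i,k},\qquad i=1,\dots,N,$$
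with $x_k\in\mathbb R^n$. The variables $x_0\sim\mathsf N(0,P_0)$, $w_k\sim\mathsf N(0,Q)$ and $v_{i,k}\sim\mathsf N(0,R_i)$ are independent. Let $y_k$ and $H$ be the stacked measurement and output matrix, and let $R=\operatorname{diag}(R_1,\dots,R_N)$. Throughout, $P_0,Q,R\succ0$ and $(F,H)$ is observable.

The CKF estimates are $\hat x_{k|k-1}$ and $\hat x_k$, with covariances $P_{k|k-1}$ and $P_k$. We use two standard facts [14]. First, $P_k$ is bounded. Second, the whitened innovations
$$\nu_k=(HP_{k|k-1}H^\top+R)^{-1/2}(y_k-H\hat x_{k|k-1})$$
are independent standard normal vectors, and $(\nu_1,\dots,\nu_k)$ is an invertible linear function of $(y_1,\dots,y_k)$ that is independent of $\hat x_k-x_k$.

### A. The correction step and its dual

Node $i$ starts from $\hat x_{i,0}=0$ and predicts $\hat x_{i,k|k-1}=F\hat x_{i,k-1}$. As in the derivation of [1], all nodes use the covariance $P_{k|k-1}$. It does not depend on the measurements, and we take it to be computed exactly. Dropping the index $k$, put
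$$\Omega^-=P_{k|k-1}^{-1},\qquad J_i=H_i^\top R_i^{-1}H_i,\qquad \Omega=P_k^{-1}=\Omega^-+\textstyle\sum_iJ_i .$$

The correction problem of [1] is to minimize $\sum_if_i(\xi_i)$ subject to $\bar L\xi=0$, where
$$f_i(\xi_i)=\tfrac12|y_{i,k}-H_i\xi_i|^2_{R_i^{-1}}+\tfrac1{2N}|\hat x_{i,k|k-1}-\xi_i|^2_{\Omega^-}.$$
Up to a constant, $f_i=\frac12|\xi_i|^2_{\Phi_i}-\beta_i^\top\xi_i$ with
$$\Phi_i=J_i+\tfrac1N\Omega^-,\qquad \beta_i=H_i^\top R_i^{-1}y_{i,k}+\tfrac1N\Omega^-\hat x_{i,k|k-1}.$$
The solution is $\xi^*=\mathbf 1\otimes P_k\sum_i\beta_i$.

Let $\Phi=\operatorname{diag}(\Phi_1,\dots,\Phi_N)$. For a multiplier $\lambda$, the Lagrangian $\sum_if_i+\lambda^\top\bar L\xi$ is minimized by
$$\xi(\lambda)=\Phi^{-1}(\beta-\bar L\lambda).$$
Its minimum is the dual function $g(\lambda)$. We write $g^*=\max g$ and $\xi^0=\xi(0)$.

**Lemma 1.** A vector $\xi$ equals $\xi(\lambda)$ for some $\lambda$ if and only if
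$$\textstyle\sum_i\Phi_i\xi_i=\sum_i\beta_i. \tag{1}$$
In that case $g^*-g(\lambda)=\frac12|\xi-\xi^*|_\Phi^2$, and for every $c\in\mathbb R^n$,
$$|\xi-\mathbf 1\otimes c|_\Phi^2=|\xi-\xi^*|_\Phi^2+|\xi^*-\mathbf 1\otimes c|_\Phi^2. \tag{2}$$

*Proof.* The range of $\bar L$ consists of the vectors whose blocks sum to zero, which gives (1). Since $\xi^*$ satisfies (1), the difference $\xi-\xi^*$ is $\Phi$-orthogonal to all vectors $\mathbf 1\otimes c$. This gives (2). Finally, $g(\lambda)=\text{const}-\frac12|\xi(\lambda)|_\Phi^2$, so (2) with $c=0$ gives the gap. ∎

### B. Dual solvers

A *dual solver* maps the current data $(\hat x_{i,k|k-1},y_{i,k})_{i\le N}$ to a vector $\xi=\xi(\lambda)$, and the nodes set $\hat x_{i,k}=\xi_i$. This measurable map may depend on $k$, the graph, all model parameters, all past data, and random numbers independent of the plant. We use the following terms.

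- The solver has *accuracy* $\epsilon$ if $g^*-g(\lambda)\le\epsilon^2(g^*-g(0))$ for all values of the current data. Equivalently, $|\xi-\xi^*|_\Phi\le\epsilon|\xi^0-\xi^*|_\Phi$.
- It is an *ascent solver* if it has accuracy $1$, that is, if always $g(\lambda)\ge g(0)$.
- It is *$h$-local* if each $\xi_i$ depends on the current data only through the nodes in $B_i(h)$. A solver using $h$ rounds per time step is $h$-local, whatever the size of its messages.
- It is *linear* if $\xi=G_k\beta$ with deterministic matrices $G_k$.
- It is *symmetric time-invariant* if, in addition, $G_k=G_k^\top$ and $G_k$ depends on $k$ only through $\Phi$.

DA-DKF starts from $\lambda=0$ at each time step. With step size $\alpha$ and $l^*$ iterations, it returns
$$\xi=(I-\alpha\Phi^{-1}\bar L^2)^{l^*-1}\Phi^{-1}\beta. \tag{3}$$
It is therefore symmetric time-invariant and $2(l^*-1)$-local. Under the step size condition $\alpha<2/(\sigma_N^2\max_i\|\Phi_i^{-1}\|)$ of [1], it is also an ascent solver. Momentum and Chebyshev acceleration with fixed coefficients replace the power in (3) by another polynomial, and remain symmetric time-invariant.

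We measure performance by
$$\mathcal E_k=\frac1N\sum_i\mathbb E|\hat x_{i,k}-x_k|^2,$$
and call the filter *stable* if $\sup_k\mathcal E_k<\infty$. The network average $\bar x_k=\frac1N\sum_i\hat x_{i,k}$ satisfies $\mathbb E|\bar x_k-x_k|^2\le\mathcal E_k$.

### C. A scalar plant with one sensor

Fix a node $s$ and numbers with $1\le a<\sqrt\kappa$. Put $J=\kappa-1$ and $q=1-a^2/\kappa$. The plant $\Sigma(a,\kappa,s)$ is defined by
$$n=1,\quad F=a,\quad Q=q,\quad P_0=1/\kappa,\quad H_s=1,\quad R_s=1/J,$$
and $H_i=0$ for $i\ne s$. For this plant, $y_k$ and $v_k$ denote the measurement and the noise of node $s$.

At all times, $P_{k|k-1}=1$ and $P_k=1/\kappa$. Hence $\Phi_s=J+1/N$, and $\Phi_i=1/N$ for $i\neq s$. We set $\omega=1/(1+NJ)$.

This plant can be tracked with one round per step. Let node $s$ run CKF, and let every other node copy the prediction of its parent in a shortest-path tree rooted at $s$. A node at depth $d$ then holds a prediction of CKF over at most $d$ steps, so
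$$\mathcal E_k\le(D+1)a^{2D}\quad\text{for all }k. \tag{4}$$
We call this the *relay filter*. It is not a dual solver.

## III. Bounds for Dual Solvers

### A. A lower bound for all ascent solvers

On $\Sigma(a,\kappa,s)$, we compare the estimates with the current measurement. Define $u,u^+\in\mathbb R^N$ by
$$u_i=\hat x_{i,k|k-1}-y_k,\qquad u_i^+=\hat x_{i,k}-y_k .$$
Let $B=B_s(h)$, $M=|B|$ and $b=M/N$. The next lemma shows that one correction can move the network average only slightly.

**Lemma 2.** Every $h$-local ascent solver satisfies
$$\|u^+\|\le\|u\|,\qquad |\operatorname{avg}(u^+)-\operatorname{avg}(u)|\le2\sqrt b\,\|u\|.$$

*Proof.* The vector $\xi^0-y_k\mathbf 1$ has entries $u_i$ for $i\ne s$ and $\omega u_s$ at $s$. Also $\Phi_s\omega^2\le1/N$. By (2) and the ascent property,
$$\|u^+\|^2\le|\xi-y_k\mathbf 1|_\Phi^2\le|\xi^0-y_k\mathbf 1|_\Phi^2\le\|u\|^2 .$$

Next, subtracting $\kappa y_k$ from both sides of (1) gives
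$$\operatorname{avg}(u^+)=\operatorname{avg}(u)-\phi,\qquad \phi:=Ju_s^+ .$$
Let $m=\frac1N\sum_{i\in B}u_i$ and $E=\frac1N\sum_{i\in B}u_i^2$. Apply the same solver map to modified data in which $u_i=c$ for all $i\notin B$ and everything else is unchanged. By locality, $\phi$ is unchanged. For the modified data, the inequality $\operatorname{avg}(u^+)^2\le\|u\|^2$ reads
$$\big(m-\phi+(1-b)c\big)^2\le E+(1-b)c^2 .$$

Choose $c=(m-\phi)/b$. The left side becomes $c^2$, so $bc^2\le E$, that is, $|m-\phi|\le\sqrt{bE}$. The Cauchy–Schwarz inequality gives $|m|\le\sqrt{bE}$. Hence $|\phi|\le2\sqrt{bE}\le2\sqrt b\,\|u\|$. ∎

A linear ascent solver satisfies $G_k\Phi\mathbf 1=\mathbf 1$, because it must return $\xi^*$ when $\xi^0=\xi^*$. A symmetric solver satisfies the same identity, as the transpose of (1). Since $\beta=u/N+\Phi\mathbf 1y_k$, in both cases $u^+=A_ku$ with $A_k=G_k/N$. The error vector $e_k=(\hat x_{i,k}-x_k)_i$ therefore obeys
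$$e_k=A_k(ae_{k-1}-w_{k-1}\mathbf 1)+(\mathbf 1-A_k\mathbf 1)v_k. \tag{5}$$

**Theorem 1.** Consider any graph, the plant $\Sigma(a,\kappa,s)$, and any $h$-local ascent solver.

(i) Let $a>1$ and
$$C=\sqrt{1+1/J}+\frac{\sqrt{q+(1+a^2)/J}}{a-1}.$$
Then
$$\mathcal E_k\ge\tfrac14a^{2(k-1)}\qquad\text{for }1\le k\le\frac1{4C}\sqrt{\frac NM}.$$

(ii) Let $a\ge1$ and $T=\lfloor\frac14\sqrt{N/M}\rfloor$. If the solver is linear, then
$$\mathcal E_k\ge\frac q4\sum_{j=0}^{T-1}a^{2j}\qquad\text{for all }k\ge T.$$

*Proof.* (i) Write $u(j)$ and $u^+(j)$ for the vectors at time $j$. We have $u(1)=-y_1\mathbf 1$ and
$$u(j+1)=au^+(j)-(y_{j+1}-ay_j)\mathbf 1 .$$
The first inequality of Lemma 2 gives, for every $j$,
$$a^{1-j}\|u(j)\|\le Y:=|y_1|+\sum_{i\ge1}a^{-i}|y_{i+1}-ay_i| .$$
Here $\mathbb Ey_1^2=1+1/J$, and $y_{i+1}-ay_i=w_i+v_{i+1}-av_i$ has variance $q+(1+a^2)/J$. Minkowski's inequality yields $(\mathbb EY^2)^{1/2}\le C$.

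The network average satisfies $\bar x_0=0$ and
$$\bar x_j=a\bar x_{j-1}+\operatorname{avg}(u^+(j))-\operatorname{avg}(u(j)).$$
By the second inequality of Lemma 2, $|\bar x_k|\le2k\sqrt b\,a^{k-1}Y$. On the other hand, $\mathbb Ex_k^2\ge a^{2(k-1)}$. Therefore
$$\big(\mathbb E(\bar x_k-x_k)^2\big)^{1/2}\ge a^{k-1}\big(1-2Ck\sqrt b\big),$$
and the last factor is at least $1/2$ in the stated range.

(ii) Lemma 2 applies to each map $u\mapsto A_ku$. Hence, for $1\le j\le T\le k$,
$$\operatorname{avg}(A_k\cdots A_{k-j+1}\mathbf 1)\ge1-2j\sqrt b\ge\tfrac12 .$$
By (5), the coefficient of $w_{k-j}$ in $\operatorname{avg}(e_k)$ has modulus at least $a^{j-1}/2$. The noises and $x_0$ are independent, so their contributions to the variance add. ∎

For instance, $a=2$ and $\kappa=5$ give $C<2.5$. The error then grows like $4^k$ up to time $\frac1{10}\sqrt{N/M}$, while CKF has variance $1/5$ throughout.

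For fixed $a>1$ and $\kappa$, a peak error polynomial in $N$ requires $M=\Omega(N/\log^2N)$. If the degrees and $h$ are bounded, then $M$ is bounded and the peak error is $\exp(\Omega(\sqrt N))$. On a balanced binary tree, in contrast, the bound (4) of the relay filter is polynomial in $N$.

A gap remains for the random walk $a=1$. On that tree with fixed $h$, linear ascent solvers have error $\Omega(\sqrt N)$ at all large times, and the relay filter has error $O(\log N)$.

### B. Symmetric solvers need the diameter

For solvers of the type (3), too few rounds make the error unbounded. No ascent property is needed here.

**Theorem 2.** On any graph, every $h$-local symmetric time-invariant dual solver for $\Sigma(a,\kappa,s)$ satisfies
$$\mathcal E_k\ge\frac q{a^2}\sum_{j=1}^k\big(a^2(1-b)\big)^j. \tag{6}$$
Consequently:

(i) If $2h<D$, there is a node $s$ for which every such solver is unstable whenever $a\ge\sqrt2$.

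(ii) Every plant admits a stable solver of this kind if and only if $h\ge D$.

*Proof.* Since $\Phi$ is constant, $A_k=A=G/N$ is a constant symmetric matrix. The identity $G\Phi\mathbf 1=\mathbf 1$ gives $(A\mathbf 1)_i=1-JG_{is}$. By locality, $G_{is}=0$ for $i\notin B$, so $\|A\mathbf 1\|^2\ge1-b$.

Expand the unit vector $\mathbf 1$ in orthonormal eigenvectors of $A$. Jensen's inequality gives
$$\|A^j\mathbf 1\|^2\ge\|A\mathbf 1\|^{2j}\ge(1-b)^j .$$
By (5), the coefficient of $w_{k-j}$ in $e_k$ is $-a^{j-1}A^j\mathbf 1$, and (6) follows.

Take two nodes at distance $D$. If $2h<D$, their balls of radius $h$ are disjoint, so one of them has $b\le1/2$. This proves (i).

If $h<D$, either node has $1-b\ge1/N$, and (6) diverges for $a=\sqrt N$ and any $\kappa>N$. If $h\ge D$, the exact solver $G_k=\mathbf 1\mathbf 1^\top\otimes(\sum_i\Phi_i)^{-1}$ is admissible and reproduces CKF. This proves (ii). ∎

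In particular, DA-DKF with $l^*<1+D/4$ is unstable for $\Sigma(2,5,s)$ and some $s$, whatever its step size and edge weights are.

### C. The accuracy needed for stability

We return to general plants. Let $\kappa$ be any number such that $P_{k|k-1}\preceq\kappa P_k$ for all $k$. This agrees with its meaning in $\Sigma(a,\kappa,s)$. For $0\le\epsilon<1$, define
$$\theta=\frac{\kappa\epsilon^2}{(1-\epsilon)^2},\qquad\text{so that}\qquad\theta<1\iff\epsilon<\frac1{1+\sqrt\kappa}.$$
We track the deviations from CKF through
$$\delta_{i,k}=\hat x_{i,k}-\hat x_k,\qquad V_k=\frac1N\sum_i|\delta_{i,k}|^2_{P_k^{-1}} .$$

**Lemma 3.** If a dual solver has accuracy $\epsilon$ and $\theta<1$, then for all values of the data,
$$V_k\le\frac1N\sum_i|F\delta_{i,k-1}|^2_{\Omega^-}+\frac\theta{1-\theta}|\nu_k|^2 .$$

*Proof.* Put
$$p_i=F\delta_{i,k-1},\qquad \bar p=\frac1N\sum_ip_i,\qquad V^-=\frac1N\sum_i|p_i|^2_{\Omega^-}.$$
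As in [1], stack the data into $\bar z$ with blocks $[y_{i,k};\hat x_{i,k|k-1}]$, and let $\bar H$ be block diagonal with blocks $[H_i;I_n]$. Give the data space the inner product with block weights $\operatorname{diag}(R_i^{-1},\Omega^-/N)$. In this inner product, $\bar H\xi$ has norm $|\xi|_\Phi$.

*Step 1: the initial gap.* Let $\mathcal C=\{\bar H(\mathbf 1\otimes c):c\in\mathbb R^n\}$. The vectors $\bar H\xi^0$ and $\bar H\xi^*$ are the orthogonal projections of $\bar z$ onto the range of $\bar H$ and onto its subspace $\mathcal C$. Hence $|\xi^0-\xi^*|_\Phi\le\operatorname{dist}(\bar z,\mathcal C)$.

Split $\bar z=z^c+z^p$, with blocks $[y_{i,k};\hat x_{k|k-1}]$ and $[0;p_i]$. Projecting $z^c$ onto $\mathcal C$ is the least squares problem of CKF, with minimizer $\hat x_k$ and distance $|\nu_k|$. For $z^p$, the minimizer is $c=P_k\Omega^-\bar p$, and the distance $d$ satisfies $d^2=V^--|c|_\Omega^2$.

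Thus $\xi_i^*=\hat x_k+c$, and the residual $r=\xi-\xi^*$ satisfies
$$\varrho:=|r|_\Phi\le\epsilon(d+|\nu_k|). \tag{7}$$

*Step 2: consequences of (1).* Let $\bar r=\frac1N\sum_ir_i$ and $\mu^2=\sum_i|r_i|^2_{J_i}$, so that
$$\varrho^2=\mu^2+\frac1N\sum_i|r_i|^2_{\Omega^-}.$$
Equation (1) says that $\Omega^-\bar r=-\sum_iJ_ir_i$. Since $\sum_iJ_i\preceq(\kappa-1)\Omega^-$, the Cauchy–Schwarz inequality gives
$$|\bar r|^2_{\Omega^-}=-\sum_i\bar r^\top J_ir_i\le\sqrt{\kappa-1}\,|\bar r|_{\Omega^-}\,\mu .$$

Let $\tilde r$ be the data vector with blocks $[H_ir_i;\bar r]$, and let $t$ be its norm. Then $t^2=\mu^2+|\bar r|^2_{\Omega^-}$. The last inequality gives $t^2\le\kappa\mu^2$, and convexity gives $t\le\varrho$.

By (1), $\tilde r$ is orthogonal to $\mathcal C$. Its inner product with $z^p$ is $\bar p^\top\Omega^-\bar r$, which is therefore at most $dt$.

*Step 3: the new deviation.* We have $\delta_{i,k}=c+r_i$, $\Omega c=\Omega^-\bar p$ and $\Omega\preceq\kappa\Omega^-$. Hence
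$$\begin{aligned}V_k&=|c|_\Omega^2+2\bar p^\top\Omega^-\bar r+\tfrac1N\textstyle\sum_i|r_i|^2_\Omega\\&\le V^--d^2+2dt+\kappa(\varrho^2-\mu^2)\\&\le V^--(d-t)^2+\kappa\varrho^2 .\end{aligned}$$
Substituting $d\le|d-t|+\varrho$ into (7) gives $\varrho\le\frac\epsilon{1-\epsilon}(|d-t|+|\nu_k|)$. Therefore
$$\kappa\varrho^2\le\theta\big(|d-t|+|\nu_k|\big)^2\le(d-t)^2+\frac\theta{1-\theta}|\nu_k|^2,$$
where the last step is the Cauchy–Schwarz inequality. The two displays together prove the lemma. ∎

**Theorem 3.** Let a dual solver have accuracy $\epsilon<1/(1+\sqrt\kappa)$. Then the filter is stable. If the solver is linear, then for all $k$ and $i$,
$$\mathbb E(\bar x_k-x_k)(\bar x_k-x_k)^\top\preceq\frac1{1-\theta}P_k, \tag{8}$$
$$\mathbb E(\hat x_{i,k}-x_k)(\hat x_{i,k}-x_k)^\top\preceq\Big(1+\frac{N\theta}{1-\theta}\Big)P_k. \tag{9}$$

*Proof.* Since $Q\succ0$ and $P_k$ is bounded, there is $\rho<1$ with $FP_{k-1}F^\top\preceq\rho P_{k|k-1}$ for all $k$. Equivalently, $F^\top P_{k|k-1}^{-1}F\preceq\rho P_{k-1}^{-1}$. With $\gamma=\theta/(1-\theta)$, Lemma 3 gives
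$$V_k\le\rho V_{k-1}+\gamma|\nu_k|^2,\qquad V_0=0 .$$
Thus $\mathbb EV_k$ is bounded, and so is $\mathcal E_k\le2\operatorname{tr}P_k+2\|P_k\|\,\mathbb EV_k$.

For a linear solver, each $\delta_{i,k}$ is a linear function of the standard normal vector $\nu=[\nu_1;\dots;\nu_k]$. The recursion gives $V_k\le\gamma|\nu|^2$ for every value of $\nu$.

Write $P_k^{-1/2}(\bar x_k-\hat x_k)=K\nu$. By convexity, $|K\nu|^2\le V_k$, so $KK^\top\preceq\gamma I$. The covariance of $\bar x_k-\hat x_k$ is therefore at most $\gamma P_k$. In the same way, $|P_k^{-1/2}\delta_{i,k}|^2\le NV_k$ bounds the covariance of $\delta_{i,k}$ by $N\gamma P_k$. Adding the covariance $P_k$ of the independent error $\hat x_k-x_k$ proves (8) and (9). ∎

This gives an explicit iteration count for DA-DKF. Suppose $\phi_1I\preceq\Phi\preceq\phi_2I$ at all times. The positive eigenvalues of $\Phi^{-1}\bar L^2$ then lie in $[\sigma_2^2/\phi_2,\ \sigma_N^2/\phi_1]$. Take $\alpha=\phi_1/\sigma_N^2$ and put $\chi=\phi_2\sigma_N^2/(\phi_1\sigma_2^2)$. By (3), the accuracy is $(1-1/\chi)^{l^*-1}$, so the filter is stable whenever
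$$l^*>1+\chi\ln(1+\sqrt\kappa).$$

## IV. Examples

The first example shows that the square root in Theorem 1 cannot be improved in general. The second shows that the threshold in Theorem 3 and the constant in (8) are sharp, already for DA-DKF.

**Example 1.** Let the nodes other than $s$ form a clique $\mathcal R$, and join $s$ to $M-1\ge1$ of them. Then $B=B_s(1)$ is a clique with $M$ nodes. Consider $\Sigma(a,\kappa,s)$ with $a>1$, and suppose that
$$b=M/N\le\min\{1/4,\ J^2/100,\ J/a^8\}.$$
We construct a periodic, linear, $1$-local ascent solver with
$$\sup_k\mathcal E_k\le\frac{1+4/J}{1-a^{-2}}\;a^{128\sqrt{N/M}}. \tag{10}$$

*Elementary steps.* For a clique $S$, let $\Pi_S$ replace the entries in $S$ by their $\Phi$-weighted mean and leave the others unchanged. It is a $\Phi$-orthogonal projection that fixes $\mathbf 1$. For $\tau\in[0,2]$, the rule
$$\xi=\big((1-\tau)I+\tau\Pi_S\big)\xi^0$$
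preserves (1) and does not increase the $\Phi$-distance to $\xi^*$. It is thus a $1$-local ascent step.

Its matrix in (5) is $A(S,\tau)=((1-\tau)I+\tau\Pi_S)W$, where $W$ multiplies entry $s$ by $\omega$. By Lemma 2, $\|A(S,\tau)\|\le1$.

*Steering the average to zero.* Define
$$\psi=\mathbf 1_{\mathcal R}/\|\mathbf 1_{\mathcal R}\|,\qquad \Gamma_\tau=A(\mathcal R,2)A(B,\tau).$$
Let $\vartheta\in(0,\pi/6]$ satisfy $\sin^2\vartheta=(M-1)/(N-1)\in[b/2,b]$, and let $t=\lceil\pi/(3\vartheta)\rceil$. Then $t\le2/\sqrt b$ and $2t\vartheta\in[2\pi/3,\pi]$. We claim that
$$\langle\psi,\Gamma_\tau^t\psi\rangle=0\quad\text{for some }\tau\in[0,2]. \tag{11}$$

On the subspace $\{u:u_s=0\}$, the matrix $A(\mathcal R,2)$ is the reflection $u\mapsto2\langle\psi,u\rangle\psi-u$. Let $O$ change the signs of the entries in $B$. Then $U=A(\mathcal R,2)O$ is an isometry of this subspace, and it is Grover's iteration. In the plane spanned by $\mathbf 1_{\mathcal R\cap B}$ and $\mathbf 1_{\mathcal R\setminus B}$, it is the product of reflections in two lines at angle $\vartheta$. Hence
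$$\langle\psi,U^t\psi\rangle=\cos2t\vartheta\le-\tfrac12 .$$

For $u_s=0$, we have
$$A(B,2)u=Ou+\frac{2\langle u,\mathbf 1_B\rangle}{b+J}\mathbf 1_B,$$
and the last term has norm at most $2b\|u\|/J$. The identity $\Gamma_2^t-U^t=\sum_{j<t}\Gamma_2^{t-1-j}(\Gamma_2-U)U^j$ now gives
$$\|\Gamma_2^t\psi-U^t\psi\|\le2bt/J\le4\sqrt b/J<\tfrac12 .$$
So the inner product in (11) is negative at $\tau=2$. It equals $1$ at $\tau=0$, and continuity proves (11).

*The solver.* Fix $\tau$ as in (11). One period consists of $t$ repetitions of the pair of steps $(B,\tau)$, $(\mathcal R,2)$, followed by $2t$ steps $(\mathcal R,1)$. The product of its matrices is $Z=Z_2Z_1$, where
$$Z_1=\Gamma_\tau^t,\qquad Z_2=E_\psi+\omega^{2t}E_s .$$
Here $E_\psi$ and $E_s$ are the orthogonal projections onto $\psi$ and onto coordinate $s$. By (11), $E_\psi Z_1E_\psi=0$, so
$$Z_2Z_1Z_2=\omega^{2t}(E_\psi Z_1E_s+E_sZ_1Z_2).$$
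Since $\omega\le b/(2J)\le a^{-8}/2$, it follows that $\|Z^2\|\le2\omega^{2t}\le a^{-16t}$.

Any $j$ consecutive steps contain at least $j/(8t)-2$ disjoint complete double periods. Therefore
$$a^j\|A_k\cdots A_{k-j+1}\|\le a^{32t-j}.$$
The initial error and the noise terms of the successive steps in (5) are independent, with mean square norms at most $1+4/J$. Summing their contributions and using $t\le2/\sqrt b$ proves (10).

Together with Theorem 1, this determines the best peak error of $1$-local ascent solvers on these graphs. For fixed $a>1$ and $\kappa$, it is $\exp(\Theta(\sqrt{N/M}))$ as $N/M\to\infty$. The graphs have diameter two, so the relay filter has error at most $3a^4$, and a second round would give CKF exactly. □

**Example 2.** Fix $\kappa>1$ and $0<\epsilon<1$. Consider $\Sigma(a,\kappa,s)$ on the complete graph with unit weights, where $L^2=NL$. The step size condition of [1] reads $\alpha<2/N^3$.

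Let $\mathcal P$ be the plane of vectors that are constant outside $s$. The matrix $\Phi^{-1}L^2$ is self-adjoint in the $\Phi$ inner product. It equals $N^3$ times the identity on the zero-sum vectors that vanish at $s$. On $\mathcal P$, it has the eigenvalues $0$ and
$$\sigma=N\big(N+(N-1)/\Phi_s\big)<N^3 .$$

Choose $l^*$ so large that $\alpha:=(1-\epsilon^{1/(l^*-1)})/\sigma\le N^{-3}$. By (3), DA-DKF then has accuracy $\epsilon$. Its estimates stay in $\mathcal P$, where it returns $\xi=(1-\epsilon)\xi^*+\epsilon\xi^0$. In terms of the prediction error $p=ae_{k-1}-w_{k-1}\mathbf 1$, this gives
$$e_{i,k}=(1-\epsilon)\frac{\operatorname{avg}(p)+Jv_k}\kappa+\epsilon\cdot\begin{cases}p_i,&i\ne s,\\ \omega p_s+(1-\omega)v_k,&i=s.\end{cases}$$

All measurement noises enter all errors with nonnegative coefficients. By induction, the coefficient of $v_{k-j}$ in $e_{i,k}$ for $i\ne s$ is at least
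$$\frac{(1-\epsilon)J}\kappa\,\zeta^j,\qquad \zeta=a\Big(\epsilon+\frac{(1-\epsilon)(N-1)}{N\kappa}\Big).$$
Since $v_k$ has variance $1/J$ and $P_k=1/\kappa$,
$$\frac{\mathbb E(\bar x_k-x_k)^2}{P_k}\ge\Big(\frac{N-1}N\Big)^2\frac{(1-\epsilon)^2J}\kappa\sum_{j=0}^{k-1}\zeta^{2j}. \tag{12}$$
As $N\to\infty$ and $a\uparrow\sqrt\kappa$,
$$\zeta^2\to\frac{(1+J\epsilon)^2}\kappa=1-\frac{(1-\epsilon)^2J}\kappa(1-\theta).$$

If $\epsilon>1/(1+\sqrt\kappa)$, then $\theta>1$. Hence $\zeta>1$ for some finite $N$ and some $a<\sqrt\kappa$. DA-DKF then diverges exponentially, although its step size is admissible and its accuracy is $\epsilon$.

If $\epsilon<1/(1+\sqrt\kappa)$, let $k\to\infty$ in (12) and then take the limits above. The right side tends to $1/(1-\theta)$, so the constant in (8) is the smallest possible. □

## V. Conclusions and Future Work

With exact covariances, the correction problem of [1] need not be solved to convergence. Any dual solver with accuracy below $1/(1+\sqrt\kappa)$ gives a stable filter, and no larger constant works. The possible saving in communication is limited, however. Symmetric time-invariant solvers need the diameter to be stable for all plants, and arbitrary ascent solvers suffer a peak error exponential in $\sqrt{N/M}$ on an unstable scalar plant.

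The lower bounds use the equal sharing of the prior, the conservation law (1), and either ascent or symmetry. They do not cover inexact covariances, ADMM iterates that violate (1), or warm starts that can be worse than $\lambda=0$. For nonlinear solvers, Theorem 1 bounds the peak error and not the limiting error. It remains open whether the exponent $\sqrt N$ can be attained on graphs of bounded degree, and how residuals in the covariance update change Theorem 3.
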